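# Comparison inequalities with a localized variance factor for suprema of bounded empirical processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $Z$ be the supremum of the sums $f(X_1)+\dots+f(X_n)$, where the $X_i$ are i.i.d. and $f$ ranges over a countable class of centered functions bounded above by $1$, with maximal variance $0<\sigma^2<\infty$. We bound generalized moments of $Z-\mathbb E[Z]$ by those of a Bernoulli sum and of a Gaussian–Poisson sum. Our variance factor never exceeds that of Marchina's comparison inequalities, and its excess over $n\sigma^2$ is controlled by local complexities rather than by expected suprema.

For classes with values in $[-1,1]$, the excess is $o(\sqrt n)$ under the Donsker property. It is $O(n^{p/(2+p)})$ when the bracketing entropy is $O(\epsilon^{-p})$ with $0<p<2$, and this order is optimal in the worst case. For the norm of a sum of centered i.i.d. vectors in the unit ball of a separable Hilbert space, the excess is at most $\frac43(1+\log n)$. The corresponding term in Bousquet's inequality is $2\mathbb E[Z]$, which in these settings is typically of order $\sqrt n$.

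**Keywords:** empirical processes; generalized moments; local complexity; martingale method; weak variance.

**AMS MSC 2010:** 60E15.

## 1 Introduction

Fix a probability measure $P$ on a measurable space $\mathcal X$ and an i.i.d. sequence $X_1,X_2,\dots$ with law $P$. We write $P_k$ for the empirical measure of the first $k$ observations and $\|\cdot\|_p$ for the norm of $L^p(P)$. Our standing assumption is the following.

**(A)** $\mathcal F$ is a countable class of measurable functions $f:\mathcal X\to\,]-\infty,1]$ with $P(f)=0$, and $\sigma^2:=\sup_{f\in\mathcal F}P(f^2)$ is positive and finite.

We study the deviations from its mean of
$$Z:=\sup_{f\in\mathcal F}nP_n(f),\tag{1.1}$$
and we put
$$m^3:=\sup_{f\in\mathcal F}P(f_+^3),\qquad E_k:=\mathbb E\sup_{f\in\mathcal F}P_k(f),\qquad \bar E:=\frac1n\sum_{k=1}^nE_k .$$

**Definition 1.1.** (i) For $j\in\{2,3\}$, the class $\mathcal G^j$ consists of the functions $\varphi\in\mathcal C^{j-1}(\mathbb R)$ whose derivatives of orders $0,\dots,j-1$ are all convex.

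(ii) For $v>0$, $B_n(v)$ is a sum of $n$ independent centered random variables with values in $\{-v,1\}$. Its variance is $nv$.

(iii) $\Gamma_s$ and $\tilde\Pi_t$ are independent centered random variables, the first Gaussian with variance $s$, the second a recentered Poisson variable with parameter $t$.

(iv) For $x\in[0,1]$, $\psi(x):=\max_{0\le r\le x}r(1-r)$ and $\rho(x):=\max_{0\le r\le x}r(1-r)^2$.

Following work of Talagrand [15] and Rio [14], Bousquet [3] proved that $Z-\mathbb E[Z]$ satisfies Bennett's inequality with variance factor $n\sigma^2+2\mathbb E[Z]$. Klein and Rio [4] treated non-identical distributions. Marchina [7, Theorem 2.4] went beyond exponential moments: he compared $Z-\mathbb E[Z]$ on the whole of $\mathcal G^2$ with $B_n(v)$, where $v=\sigma^2+2\psi(\bar E)$, and obtained a Gaussian–Poisson comparison on $\mathcal G^3$. His later papers [8, 9] deal with the rate function and with unbounded classes. In all these results the corrective term depends on expected suprema over the entire class. As soon as $\mathcal F$ contains two distinct elements of $L^2(P)$, the variance factors of [3] and [7, Theorem 2.4] exceed $n\sigma^2$ by a term of order at least $\sqrt n$.

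We show that the correction can be localized. One consequence of our main result is that the comparison with $B_n(v)$ holds, under (A), with
$$v=\sigma^2+\frac1n\sum_{k=1}^n\varepsilon_k,\qquad \varepsilon_k:=\sup_{g\in L^2(P)}\mathbb E\sup_{f\in\mathcal F}\big\{2P_k(f)-\|f-g\|_2^2\big\}.\tag{1.2}$$
Without the quadratic penalty, $\varepsilon_k$ would equal $2E_k$. With it, $\varepsilon_k$ is the expected supremum of a shifted, or offset, process, of the kind that gives fast rates in learning theory [1, 6, 18].

The reason is that an increment of the Doob martingale of $Z$ is close to the conditional *mean* of the maximizing function. A large correction requires the maximizer to be spread out, and then the variance of its mean is smaller than $\sigma^2$.

The martingale decomposition goes back to Yurinskii [17], and its combination with exchangeability is due to Marchina [7, 9]. What we add is the weighted constraint (2.3) on the increments, together with its consequences. As in [7], the last step is the following result.

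**Proposition 1.2** (Bentkus [2, Lemmas 4.4 and 4.5], Pinelis [12, Theorem 2.1 and Remark 2.3] and [13, Corollary 5.8]; see [7, Proposition 1.3]). *Let $\Delta_1,\dots,\Delta_n$ be martingale differences with $\Delta_j\le1$, and let $M$ be their sum. Suppose that their conditional variances are bounded by positive constants whose sum is at most $nv$.*

*(i) For every $\varphi\in\mathcal G^2$, $\mathbb E[\varphi(M)]\le\mathbb E[\varphi(B_n(v))]$.*

*(ii) Suppose also that the conditional means of the $(\Delta_j)_+^3$ are bounded by positive constants whose sum is at most $nb$, where $b\le v$. Then, for every $\varphi\in\mathcal G^3$, $\mathbb E[\varphi(M)]\le\mathbb E[\varphi(\Gamma_{n(v-b)}+\tilde\Pi_{nb})]$.*

**Remark 1.3.** Any random variable $M$ satisfying the conclusion of (i) also satisfies Bennett's inequality with variance factor $nv$. In particular,
$$\mathbb P\big(M\ge\sqrt{2nvt}+t/3\big)\le e^{-t}\quad\text{for all }t>0.\tag{1.3}$$
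Moreover, its tail is at most $e^2/2$ times the least log-concave majorant of the tail of $B_n(v)$ (see [2, 11]).

## 2 Results

### 2.1 One-sided boundedness condition

For $u\in L^2(P)$ and $c\in\mathbb R$, define the nonnegative weight $u^{[c]}:=(u-c)_++P((c-u)_+)$, and set
$$W_k(u):=\inf_{c\in\mathbb R}\ \mathbb E\sup_{f\in\mathcal F}\big\{(P_k-P)(u^{[c]}f)+P(uf)\big\}.\tag{2.1}$$

**Definition 2.1.** Let $\mathcal D_k$ be the set of functions $h\in L^2(P)$ with $P(h)=0$ that satisfy the two conditions
$$g\le h+r\le1\ \text{ a.e., for some } g\in\operatorname{conv}\mathcal F\text{ and some } r\in[0,E_k],\tag{2.2}$$
$$P(uh)\le W_k(u)\ \text{ for every }u\in L^2(P).\tag{2.3}$$
Put
$$v_k:=\sup_{h\in\mathcal D_k}P(h^2),\qquad b_k:=\sup_{h\in\mathcal D_k}P(h_+^3),$$
and let $\bar v$ and $\bar b$ be the averages of these numbers over $k=1,\dots,n$.

Condition (2.2) is the information on the martingale increments used in [7]. Condition (2.3) is the new one.

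**Theorem 2.2.** *Assume (A), and let $v\ge\bar v$.*

*(i) For every $\varphi\in\mathcal G^2$,*
$$\mathbb E[\varphi(Z-\mathbb E[Z])]\le\mathbb E[\varphi(B_n(v))].\tag{a}$$

*(ii) If $\bar b\le b\le v$, then for every $\varphi\in\mathcal G^3$,*
$$\mathbb E[\varphi(Z-\mathbb E[Z])]\le\mathbb E[\varphi(\Gamma_{n(v-b)}+\tilde\Pi_{nb})].\tag{b}$$

*(iii) If every $f\in\mathcal F$ is bounded below by $-a$, where $a>0$, then for every $\varphi\in\mathcal G^2$,*
$$\mathbb E[\varphi(\mathbb E[Z]-Z)]\le\mathbb E\big[\varphi\big((a+1)B_n(v/(a+1)^2)\big)\big].\tag{c}$$

The next theorem makes the parameters explicit. Besides $\varepsilon_k$, it involves the multiplier complexity
$$\mu_k:=\sup_{w\ge0,\ \|w\|_2\le1}\ \mathbb E\sup_{f\in\mathcal F}(P_k-P)(wf).$$
Note that the supremum over the weight $w$ is taken outside the expectation.

**Theorem 2.3.** *Under (A), for every $k\ge1$,*
$$\sigma^2\le v_k\le\min\Big\{\sigma^2+2\psi(E_k),\ \ \sigma^2+\varepsilon_k,\ \ \Big(\sigma+\frac{2\mu_k}{\sqrt3}\Big)^2\Big\},\tag{2.4}$$
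$$m^3\le b_k\le\min\{v_k,\ m^3+3\rho(E_k)\}.\tag{2.5}$$
*If every $f\in\mathcal F$ is bounded below by $-a$, then also*
$$v_k\le\max_{0\le r\le E_k}(a+r)(1-r).\tag{2.6}$$

**Remark 2.4.** The functions $\psi$ and $\rho$ are concave, and so is the right-hand side of (2.6) as a function of $E_k$. Averaging over $k$ therefore shows that Theorem 2.2 contains both Theorem 2.1 and Theorem 2.4 of [7]. The gain comes from the last two terms of the minimum in (2.4), and more generally from (2.3).

### 2.2 Two-sided boundedness condition

Let $N(\delta)$ be the smallest size of a subset of $\mathcal F$ that approximates every element of $\mathcal F$ within $\delta$ in $L^2(P)$. Let $N_{[\,]}(\epsilon)$ be the $L^2(P)$-bracketing number of $\mathcal F$. Put
$$\omega_k(\delta):=\mathbb E\sup\{P_k(f-f'):f,f'\in\mathcal F,\ \|f-f'\|_2\le\delta\},\qquad H_n:=\sum_{k=1}^n\frac1k\le1+\log n.$$

**Theorem 2.5.** *Assume (A), and suppose that the functions of $\mathcal F$ take their values in $[-1,1]$. For all $k\ge1$ and $\delta\ge0$,*
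$$\varepsilon_k\le\delta^2+2\omega_k(\delta)+\frac{8\log N(\delta)}{k}.\tag{2.7}$$
*Consequently:*

*(i) If $\mathcal F$ is finite, then $n\bar v\le n\sigma^2+8H_n\log|\mathcal F|$.*

*(ii) If $\mathcal F$ is $P$-Donsker, then $n\bar v=n\sigma^2+o(\sqrt n)$ as $n\to\infty$.*

*(iii) If $\log N_{[\,]}(\epsilon)\le K\epsilon^{-p}$ for $0<\epsilon\le1$, where $0<p<2$, then $n\bar v\le n\sigma^2+Cn^{p/(2+p)}$, with $C$ depending only on $K$ and $p$.*

**Remark 2.6.** In case (ii), if $\mathcal F$ has two distinct elements, then $\liminf\mathbb E[Z]/\sqrt n>0$ by the central limit theorem. Our correction is then $o(\mathbb E[Z])$. Thus, for large $n$, we obtain the comparison on all of $\mathcal G^2$ with a variance factor smaller than Bousquet's. We do not claim that $n\bar v\le n\sigma^2+2\mathbb E[Z]$ for every class and every $n$, because $\bar v$ also involves the sample sizes $k<n$.

Since $x\mapsto x^2$ belongs to $\mathcal G^2$, any $v$ for which (a) holds must satisfy $nv\ge\operatorname{Var}(Z)$. The next result therefore limits what any method can give.

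**Proposition 2.7.** *Let $1\le d\le n$ be integers. There exist a law $P$ and a class of $2^d$ centered functions with values in $[-1,1]$ such that*
$$\operatorname{Var}(Z)\ge n\sigma^2+d/256.$$
*If $d=\lfloor n^{p/(2+p)}\rfloor$ with $0<p<2$, this class satisfies $\log N_{[\,]}(\epsilon)\le\epsilon^{-p}$ for all $\epsilon>0$.*

Hence the order in Theorem 2.5 (iii) is optimal uniformly over the classes with $K=1$. For $|\mathcal F|\le2^n$, the correction in Theorem 2.5 (i) is optimal in the same sense, up to a factor of order $H_n$. We do not know whether this factor is needed.

### 2.3 Norms of sums of bounded random vectors

Let $(\mathbb B,|\cdot|)$ be a separable Banach space such that
$$\mathbb E|x+Y|^2\le|x|^2+D^2\,\mathbb E|Y|^2\tag{2.8}$$
for every $x\in\mathbb B$ and every centered square integrable random vector $Y$. This holds with $D=1$ in Hilbert spaces and with $D^2=p-1$ in $L^p$ for $2\le p<\infty$ (see [10, Section 2]). Put $\kappa:=1$ if $\mathbb B$ is a Hilbert space, and $\kappa:=4D^2$ otherwise.

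**Theorem 2.8.** *Let $X_1,\dots,X_n$ be i.i.d. centered random vectors in the unit ball of $\mathbb B$, not almost surely zero, and let $Z=|X_1+\dots+X_n|$. Let $\sigma^2$ and $m^3$ be the suprema of $\mathbb E[f(X_1)^2]$ and $\mathbb E[f(X_1)_+^3]$ over the unit ball of the dual space. Then (a), (b), and (c) with $a=1$, hold for*
$$nv=n\sigma^2+\tfrac43\kappa H_n,\qquad nb=\min\big\{nv,\ nm^3+\tfrac32\kappa H_n\big\}.$$

**Example 2.9.** In a Hilbert space, (1.3) gives, for all $t>0$,
$$\mathbb P\Big(Z\ge\mathbb E[Z]+\sqrt{2t\big(n\sigma^2+\tfrac43H_n\big)}+\frac t3\Big)\le e^{-t}.$$
Here the improvement can be of first order. Suppose that $X_1$ is uniform on the unit sphere of $\mathbb R^n$. Then $n\sigma^2=1$, and our variance factor is $1+\frac43H_n$. Since $\mathbb E[Z^2]=n$ and $\mathbb E[Z^4]\le3n^2$, we have $\mathbb E[Z]\ge\sqrt{n/3}$. The factors of [3] and [7] are therefore of order $\sqrt n$. The strong variance $n\,\mathbb E|X_1|^2$, which appears in [10], equals $n$.

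## 3 Proofs

Given the past, an increment of the Doob martingale of $Z$ is the first Hoeffding projection of a maximum with deterministic offsets. The following lemma describes these projections, uniformly in the offsets.

**Lemma 3.1.** *Let $k\ge1$, $f_1,\dots,f_J\in\mathcal F$ and $t_1,\dots,t_J\in\mathbb R$. Define*
$$T(x_1,\dots,x_k):=\max_{j\le J}\Big\{t_j+\sum_{i=1}^kf_j(x_i)\Big\}.$$
*Then the function $h(x):=\mathbb E[T(x,X_2,\dots,X_k)]-\mathbb E[T(X_1,\dots,X_k)]$ belongs to $\mathcal D_k$.*

*Proof of Lemma 3.1.* Write $X'=(X_2,\dots,X_k)$, and let $\tau(x_1,\dots,x_k)$ be the smallest index attaining the maximum. Set $\hat f:=f_{\tau(X_1,X')}$ and
$$\alpha(x):=\mathbb E[f_{\tau(x,X')}(x)],\qquad g:=\sum_{j}\mathbb P(\tau(X_1,X')=j)\,f_j,\qquad s:=P(\alpha).$$
Both $\alpha$ and $g$ lie in $L^2(P)$, with $\alpha\le1$ and $P(g)=0$.

The function $\tau$ is symmetric in its arguments. Hence, for every $w\in L^2(P)$,
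$$P(w\alpha)=\mathbb E[w(X_1)\hat f(X_1)]=\mathbb E[P_k(w\hat f)],\qquad P(wg)=\mathbb E[P(w\hat f)].\tag{3.1}$$
Taking $w=1$ gives $s\le E_k$.

For all $x,y\in\mathcal X$, the definition of $\tau$ yields
$$T(x,X')-T(y,X')\le f_{\tau(x,X')}(x)-f_{\tau(x,X')}(y).$$
Integrating over $y$ and $X'$, and using $P(f_j)=0$, we get $h(x)\le\alpha(x)$. Integrating instead over $x$ and $X'$, we get $-h(y)\le s-g(y)$. Thus
$$g-s\le h\le\alpha.\tag{3.2}$$
In particular $h\in L^2(P)$, and $P(h)=0$ by Fubini's theorem. The point of (3.2) is that both bounds involve the same maximizer $\hat f$.

We now prove (2.3). Let $u\in L^2(P)$ and $c\in\mathbb R$. By $P(h)=0$ and (3.2),
$$\begin{aligned}P(uh)&=P((u-c)_+h)-P((c-u)_+h)\\&\le P((u-c)_+\alpha)+s\,P((c-u)_+)-P((c-u)_+g).\end{aligned}$$
Since $s=P(\alpha)$, the first two terms add up to $P(u^{[c]}\alpha)$. Since $P(g)=0$,
$$-P((c-u)_+g)=P(ug)-P(u^{[c]}g).$$
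By (3.1), it follows that
$$P(uh)\le\mathbb E\big[(P_k-P)(u^{[c]}\hat f)+P(u\hat f)\big].$$
Bounding the integrand by its supremum over $\mathcal F$ and taking the infimum over $c$ gives (2.3).

It remains to check (2.2), for which we argue as in [7]. Let
$$T':=\max_{j\le J}\Big\{t_j+\sum_{i=2}^kf_j(X_i)\Big\},$$
and let $\tau'$ be the smallest index attaining this maximum. For every $x$,
$$f_{\tau'}(x)\le T(x,X')-T'\le f_{\tau(x,X')}(x).$$
So the function $\ell(x):=\mathbb E[T(x,X')-T']$ satisfies $g'\le\ell\le\alpha\le1$, where $g':=\sum_j\mathbb P(\tau'=j)f_j\in\operatorname{conv}\mathcal F$. With $r:=P(\ell)$, we have $\ell=h+r$ and $0\le r\le s\le E_k$. This is (2.2). $\square$

We establish Theorem 2.3 first, since it shows that the parameters in Theorem 2.2 are positive and finite.

*Proof of Theorem 2.3.* Lemma 3.1 with $J=1$ shows that $\mathcal F\subset\mathcal D_k$, which gives the lower bounds. Now fix $h\in\mathcal D_k$. Since $h\le1$, we have $P(h_+^3)\le P(h^2)$, so $b_k\le v_k$.

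*Bounds derived from (2.2).* The function $h+r-g$ is nonnegative and has integral $r$. Moreover $h\le1-r$ and, by convexity, $\|g\|_2\le\sigma$ and $\|g_+\|_3\le m$. Therefore
$$P(h^2)=P(hg)+P(h(h+r-g))\le\tfrac12P(h^2)+\tfrac12\sigma^2+r(1-r).$$
This gives $P(h^2)\le\sigma^2+2\psi(E_k)$. In the same way, using Young's inequality,
$$P(h_+^3)\le P(h_+^2g)+P(h_+^2(h+r-g))\le\tfrac23P(h_+^3)+\tfrac13m^3+r(1-r)^2,$$
which proves (2.5).

If the class is bounded below by $-a$, then $(h+r+a)(1-r-h)\ge0$. Integrating this inequality gives (2.6).

*The bound by $\varepsilon_k$.* Since $h\le1$ and $P(h)=0$, we have $h^{[1]}=1$. Taking $u=h$ and $c=1$ in (2.3) gives
$$2P(h^2)\le\mathbb E\sup_{f\in\mathcal F}\{2P_k(f)+2P(hf)\}.$$
Now $2P(hf)\le\sigma^2+P(h^2)-\|f-h\|_2^2$ for every $f\in\mathcal F$. Hence $P(h^2)\le\sigma^2+\varepsilon_k$.

*The bound by $\mu_k$.* Put $h_-:=(-h)_+$ and $\gamma:=P(h_+)=P(h_-)$, so that $h^{[0]}=h_++\gamma$. By the Cauchy–Schwarz inequality,
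$$9\gamma^2=\big(P(h_++2h_-)\big)^2\le P(h_+^2)+4P(h_-^2).$$
Consequently
$$\|h^{[0]}\|_2^2=P(h_+^2)+3\gamma^2\le\tfrac43P(h^2).\tag{3.3}$$
Taking $u=h$ and $c=0$ in (2.3), we obtain
$$\|h\|_2^2\le\frac{2}{\sqrt3}\mu_k\|h\|_2+\sigma\|h\|_2,$$
which completes the proof of (2.4). $\square$

*Proof of Theorem 2.2.* Enumerate $\mathcal F$ as $f_1,f_2,\dots$ and let $Z_J:=\max_{j\le J}nP_n(f_j)$. Write
$$Z_J-\mathbb E[Z_J]=\sum_{i=1}^n\Delta_i,\qquad\Delta_i:=\mathbb E[Z_J\mid X_1,\dots,X_i]-\mathbb E[Z_J\mid X_1,\dots,X_{i-1}].$$
Condition on $X_1,\dots,X_{i-1}$ and apply Lemma 3.1 with $k=n-i+1$ and $t_j=\sum_{l<i}f_j(X_l)$. It shows that $\Delta_i=h(X_i)$, where $h\in\mathcal D_k$ depends only on the past. Thus, almost surely,
$$\Delta_i\le1,\qquad\mathbb E[\Delta_i^2\mid X_1,\dots,X_{i-1}]\le v_k,\qquad\mathbb E[(\Delta_i)_+^3\mid X_1,\dots,X_{i-1}]\le b_k.$$
Proposition 1.2 gives (a) and (b) for $Z_J$.

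Under the hypothesis of (iii), condition (2.2) and $E_k\le1$ imply $\Delta_i\ge-(a+1)$. Applying Proposition 1.2 (i) to the differences $-\Delta_i/(a+1)$ and to the function $x\mapsto\varphi((a+1)x)$ gives (c) for $Z_J$.

Finally, $Z_J$ increases to $Z\le n$, so $\mathbb E[Z_J]\to\mathbb E[Z]$. The function $x\mapsto\varphi(x)-\varphi(0)-\varphi'(0)x$ is nonnegative, and all the variables involved are centered. Fatou's lemma therefore carries the three inequalities over to $Z$. $\square$

*Proof of Theorem 2.5.* Projecting $g$ onto the closed convex hull of $\mathcal F$ in $L^2(P)$ does not increase any of the distances $\|f-g\|_2$. In (1.2) we may thus assume that $P(g)=0$ and $|g|\le1$. We may also replace $P_k(f)$ by $P_k(f-g)$, as this does not change the expectation.

Assume that $N=N(\delta)$ is finite. Let $f_1,\dots,f_N$ be a $\delta$-net of $\mathcal F$, and put $\xi_j:=f_j-g$. If $\|f-f_j\|_2\le\delta$, then $\|f-g\|_2^2\ge\frac12P(\xi_j^2)-\delta^2$. Hence
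$$\mathbb E\sup_{f\in\mathcal F}\{2P_k(f-g)-\|f-g\|_2^2\}\le\delta^2+2\omega_k(\delta)+\mathbb E\max_{j\le N}U_j,$$
where $U_j:=2P_k(\xi_j)-\frac12P(\xi_j^2)$.

The last term is handled by the usual argument for shifted processes over a finite set. Since $\xi_j$ is centered and $\xi_j\le2$, Bennett's bound gives
$$\log P(e^{\xi_j/4})\le\tfrac14\big(e^{1/2}-\tfrac32\big)P(\xi_j^2)\le\tfrac1{16}P(\xi_j^2).$$
So $\mathbb E[e^{kU_j/8}]\le1$, and Jensen's inequality yields $\mathbb E\max_jU_j\le8k^{-1}\log N$. This proves (2.7).

In the three cases below we use $n\bar v\le n\sigma^2+\sum_{k\le n}\varepsilon_k$, which follows from (2.4).

Case (i). Take $\delta=0$ in (2.7) and sum over $k$.

Case (ii). For a Donsker class, $\sqrt k\,\omega_k(\delta_k)\to0$ whenever $\delta_k\to0$ [16, Corollary 2.3.12]. The limiting Gaussian process has bounded and uniformly continuous paths, so Sudakov's minoration gives $\delta^2\log N(\delta)\to0$ as $\delta\to0$ [5, Corollary 3.19]. Fix $\eta>0$ and take $\delta_k=\eta k^{-1/4}$ in (2.7). Then
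$$\sqrt k\,\varepsilon_k\le\eta^2+2\sqrt k\,\omega_k(\delta_k)+8\eta^{-2}\delta_k^2\log N(\delta_k)=\eta^2+o(1).$$
As $\eta$ is arbitrary, $\varepsilon_k=o(k^{-1/2})$, and $\sum_{k\le n}\varepsilon_k=o(\sqrt n)$.

Case (iii). We use the following maximal inequality [16, Lemma 3.4.2]. For a class of functions with $\|f\|_2<R$ and $|f|\le2$, the expected supremum of $|(P_k-P)(f)|$ is at most a universal constant times
$$\frac{I}{\sqrt k}+\frac{I^2}{R^2k},\qquad I:=\int_0^R\sqrt{1+\log N'_{[\,]}(\epsilon)}\,d\epsilon,$$
where $N'_{[\,]}$ is the bracketing number of that class.

Let $0<\delta\le1$. We apply this with $R=2\delta$ to the differences that define $\omega_k(\delta)$, for which $N'_{[\,]}(\epsilon)\le N_{[\,]}(\epsilon/2)^2$. We get
$$\omega_k(\delta)\le C'\big(\delta^{1-p/2}k^{-1/2}+\delta^{-p}k^{-1}\big),$$
with $C'$ depending only on $K$ and $p$. Also $N(\delta)\le N_{[\,]}(\delta)$. The choice $\delta=k^{-1/(2+p)}$ in (2.7) now gives $\varepsilon_k\le(1+4C'+8K)\,k^{-2/(2+p)}$. Summing over $k\le n$ ends the proof. $\square$

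*Proof of Proposition 2.7.* Let $P$ be uniform on $[0,1]$. Split $A:=[0,1/2[$ into $2d$ intervals $A_1^+,A_1^-,\dots,A_d^+,A_d^-$ of equal length, and put
$$f_0:=2\cdot\mathbf 1_A-1,\qquad\chi_j:=\mathbf 1_{A_j^+}-\mathbf 1_{A_j^-},\qquad\eta:=\tfrac3{32}\sqrt{d/n}.$$
Let $\mathcal F$ consist of the $2^d$ functions $\frac12f_0+\eta\sum_j\pm\chi_j$. They are centered and bounded by $1$ in absolute value, and $\sigma^2=\frac14+\frac12\eta^2$. Moreover,
$$Z=\tfrac12S+\eta V,\qquad S:=nP_n(f_0),\qquad V:=\sum_{j=1}^d|nP_n(\chi_j)|.$$

Let $Y:=\sum_{i=2}^n\chi_1(X_i)$ and $q:=\mathbb P(Y=0)$. Adding an independent random sign to an integer $y$ increases $|y|$ in expectation by $\mathbf 1_{y=0}$. Hence
$$\mathbb E[V\mid X_1\in A]-\mathbb E[V\mid X_1\notin A]=q.$$
By exchangeability, $\operatorname{Cov}(V,S)=nq/2$. Since $\operatorname{Var}(S)=n$,
$$\operatorname{Var}(Z)\ge\frac{\operatorname{Cov}(Z,S)^2}{n}=\frac n4(1+\eta q)^2\ge\frac n4+\frac{n\eta q}2.\tag{3.4}$$

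The characteristic function of $\chi_1(X_1)$ is $1-(1-\cos t)/(2d)\ge0$. By Fourier inversion, $\mathbb P(Y=y)\le q$ for every integer $y$. Since $\operatorname{Var}(Y)\le n/(2d)$, Chebyshev's inequality gives $\mathbb P(|Y|<\sqrt{2n/d})\ge3/4$. This event involves at most $2\sqrt{2n/d}+1\le4\sqrt{n/d}$ integer values. So $q\ge\frac3{16}\sqrt{d/n}=2\eta$, and (3.4) yields
$$\operatorname{Var}(Z)-n\sigma^2\ge\frac{n\eta^2}2=\frac{9d}{2048}\ge\frac d{256}.$$

Finally, the bracket with endpoints $\frac12f_0\pm\eta\mathbf 1_A$ contains $\mathcal F$ and has size $\sqrt2\,\eta<\sqrt{d/n}$. Thus $N_{[\,]}(\epsilon)=1$ for $\epsilon\ge\sqrt{d/n}$. For smaller $\epsilon$ and $d\le n^{p/(2+p)}$, we have
$$\log N_{[\,]}(\epsilon)\le d\le(n/d)^{p/2}\le\epsilon^{-p}.\qquad\square$$

*Proof of Theorem 2.8.* Let $\mathcal X$ be the unit ball of $\mathbb B$, and let $\mathcal F$ be a countable norming subset of the dual unit ball. Then (A) holds, $Z$ has the form (1.1), and the functions of $\mathcal F$ are bounded below by $-1$.

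Let $u,w\in L^2(P)$. Put $x_u:=\mathbb E[u(X_1)X_1]$ and $Y_i:=w(X_i)X_i-\mathbb E[w(X_1)X_1]$. Then
$$\sup_{f\in\mathcal F}\{(P_k-P)(wf)+P(uf)\}=\Big|x_u+\frac1k\sum_{i=1}^kY_i\Big|.$$
We have $\mathbb E|Y_i|^2\le4P(w^2)$ in general, and $\mathbb E|Y_i|^2\le P(w^2)$ in a Hilbert space. Applying (2.8) $k$ times with $w=u^{[0]}$, followed by the Cauchy–Schwarz inequality, we obtain
$$W_k(u)\le\Big(|x_u|^2+\frac\kappa k\|u^{[0]}\|_2^2\Big)^{1/2}.\tag{3.5}$$

Let $h\in\mathcal D_k$, and first take $u=h$. Then $|x_h|=\sup_fP(hf)\le\sigma\|h\|_2$. By (2.3), (3.3) and (3.5),
$$\|h\|_2^4\le\Big(\sigma^2+\frac{4\kappa}{3k}\Big)\|h\|_2^2.$$
Therefore $v_k\le\sigma^2+4\kappa/(3k)$.

Next take $u=h_+^2$ and put $\beta:=P(h_+^3)=P(uh)$. Here $u^{[0]}=u$, and $P(u^2)\le\beta$ because $h\le1$. Hölder's inequality gives $|x_u|\le m\beta^{2/3}$. So (2.3) and (3.5) imply $\beta^2\le m^2\beta^{4/3}+\kappa\beta/k$. If $\beta>0$, it follows by Young's inequality that
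$$\beta\le m^2\beta^{1/3}+\frac\kappa k\le\frac23m^3+\frac13\beta+\frac\kappa k.$$
Therefore $b_k\le m^3+3\kappa/(2k)$.

Summing over $k\le n$ and recalling that $\bar b\le\bar v$, we conclude by Theorem 2.2. $\square$
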